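# A Short Proof of the Insertion Bound for Bipartite Matching with Linear Edge Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a complete bipartite graph whose left vertices (bids) are linear functions, whose $n$ right vertices (items) carry real numbers, and in which the weight of an edge is the value of the bid at the item. Domaniç, Lam, and Plaxton showed that, with unit-cost real arithmetic, a maximum weight matching of $G$ can be maintained in $O(\sqrt n\log^2 n)$ worst-case time per inserted bid. Their data structure is initialized in $O(n\log^2 n)$ time and lists the matching in $O(n)$ time. We give a short proof of this theorem with the same bounds. We keep their use of blocks, monotonicity, and fast convolution, and remove most of the remaining machinery. An insertion becomes a search for one largest prefix sum, a single recursion tabulates a block, and the blocks are maintained by returning their boundaries to fixed positions in cyclic order. We also give a short proof of their extension to VCG prices, in which the prices are represented implicitly and can be listed in $O(n)$ time.

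## 1 Introduction

The assignment problem asks for a maximum weight matching (MWM) of a weighted bipartite graph, that is, a set of vertex-disjoint edges of greatest total weight. The Hungarian method [11] solves it in cubic time, and much faster algorithms exist for some structured families of weights. This paper concerns *linear edge weights*. Each of $m$ left vertices has a slope and an intercept, each of $n\le m$ right vertices has a quality, and an edge weighs the intercept plus the product of the slope and the quality. Such a graph describes a unit-demand auction, with bids on the left and items on the right. The VCG mechanism allocates the items according to an MWM.

Domaniç and Plaxton [8] find an MWM in $O(m\log m)$ time when the qualities form an arithmetic sequence. For arbitrary qualities, Domaniç, Lam, and Plaxton [7] (see also [6]) give a data structure that accepts bids in any order. Their main theorem [7, Theorem 2] bounds its costs by $O(n\log^2 n)$ for initialization, $O(\sqrt n\log^2 n)$ for inserting a bid, and $O(n)$ for listing the matching. They extend these bounds to the VCG prices. We know of no other proof of these results.

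We obtain the same deterministic worst-case bounds, for the same operations and the same tie-breaking rule, with a simpler data structure. The proof of the main theorem cites only the rearrangement inequality and the fast Fourier transform. There are four simplifications.

1. *One prefix sum.* In [7], the bid to be discarded is sought separately to the left and to the right of the new bid, using six auxiliary quantities and eight recurrences. We add the new bid to the sorted list first. The bid to be discarded is then located by the largest prefix sum of a single sequence.

2. *One recursion.* In [7], one divide-and-conquer algorithm finds the best bid to discard from a block at each shift, and a second finds the corresponding weights. We pass one number per shift down the first recursion, which makes the second unnecessary.

3. *Fixed homes for the blocks.* In [7], blocks are refreshed, exchanged, split, and merged, subject to one invariant on their sizes and another on the distribution of their remaining lifetimes. We use a fixed number of blocks, give each a fixed home position, and send them home in cyclic order. One inequality then controls both the sizes of the blocks and the validity of their tables.

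4. *Prices without blocks.* In [7], the change in prices caused by an insertion is characterized and then carried through the block operations. We only record the upper envelope of the discarded bids. Two sweeps recover the prices when they are to be listed.

Much of the plan is due to [7]: the incremental framework, the tabulation of blocks of $\Theta(\sqrt n)$ bids over nearby shifts, the monotonicity in Lemma 3, and the use of convolution. Finding monotone row maxima by recursing around the middle row is classical [1], as is spreading a periodic rebuilding over many updates [13]. Similar tools have been used for other problems. Ahmad et al. [2] combine recursion with convolution along a moving boundary to price options. Eppstein [9] maintains products of ranks using groups whose ranks shift together. Angrick et al. [3] use convolution to tabulate the costs of shifted matchings on the line.

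**Organization.** Section 2 fixes notation. Section 3 specifies the data structure and relates it to the MWM problem. Section 4 reduces bid insertion to a prefix sum search, and Sect. 5 accelerates this search and proves the main theorem. Section 6 treats the VCG prices.

## 2 Preliminaries

We use the definitions of [7]. A *bid* is a triple (slope, intercept, id) and an *item* is a pair (quality, id), where ids are integers and the other components are real. Bids are compared lexicographically, and so are items. The weight of the pair $(u,v)$ is
$$w(u,v)=u.\mathit{intercept}+u.\mathit{slope}\cdot v.\mathit{quality}.$$
An *auction* $(U,V)$ is the complete bipartite graph with these weights on a set $U$ of bids and a set $V$ of items. For a matching $M$, we write $w(M)$ for its weight and $\mathit{bids}(M)$ for the set of bids that it matches.

The set $V$ is fixed throughout. Its items are $v_1<\dots<v_n$, with qualities $q_1\le\dots\le q_n$. A matching is *full* if it matches every item. When $|U|\ge n$, a heaviest full matching is called a maximum weight maximum cardinality matching (MWMCM). A full matching is *ordered* if, for every $j$, it matches its $j$th smallest bid to $v_j$. The *last maximizer* of a finite sequence is the greatest index at which it attains its maximum.

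As in [7], arithmetic operations and comparisons on reals have unit cost, and the fast Fourier transform is available. We use two classical facts.

**Fact 1** (rearrangement inequality [10, Theorem 368]). If $b_1\le\dots\le b_n$, then $\sum_j b_{\sigma(j)}q_j\le\sum_j b_jq_j$ for every permutation $\sigma$.

All full matchings on a given set of $n$ bids have the same sum of intercepts. Hence Fact 1 shows that the ordered one is a heaviest among them.

**Fact 2** (fast convolution [5, Chapter 30]). Given reals $y_1,\dots,y_d$ and $z_1,\dots,z_{d+e}$, all of the sums $\sum_{j=1}^d y_jz_{t+j}$ for $0\le t\le e$ can be computed in $O(N\log N)$ total time, where $N=d+e+2$.

## 3 Incremental Framework

Let $M$ be an ordered matching and let $u\notin\mathit{bids}(M)$. By Fact 1, the auction $(\mathit{bids}(M)+u,V)$ has an ordered MWMCM. Each such matching leaves one bid unmatched. We write $\mathit{insert}(M,u)$ for the one whose unmatched bid is greatest, and we say that this bid is *discarded*.

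An *ordered matching data structure* stores an ordered matching $M$ and has three operations. *Initialization* sets $M$ to a given ordered matching. *Bid insertion* takes a bid $u\notin\mathit{bids}(M)$ and replaces $M$ by $\mathit{insert}(M,u)$. *Dump* lists the pairs of $M$.

The following standard exchange argument (compare [7, Lemma 2]) shows that a discarded bid never needs to be matched again.

**Lemma 1.** If $M$ is an ordered MWMCM of $(U,V)$ and $u\notin U$, then $\mathit{insert}(M,u)$ is an MWMCM of $(U+u,V)$.

*Proof.* Choose an MWMCM $M^*$ of $(U+u,V)$ that shares as many edges as possible with $M$. It suffices to show that $\mathit{bids}(M^*)\subseteq\mathit{bids}(M)+u$.

Suppose that $M^*$ matches some other bid $x$. Then the component of $x$ in the symmetric difference of $M$ and $M^*$ is an alternating path starting at $x$. Since both matchings are full, the path ends at a bid. Every bid on it other than $x$ is matched by $M$, so it avoids $u$. Exchanging the edges of the two matchings along the path gives full matchings $M_1$ of $(U,V)$ and $M_2$ of $(U+u,V)$ with $w(M_1)+w(M_2)=w(M)+w(M^*)$. Since $w(M_1)\le w(M)$, we have $w(M_2)\ge w(M^*)$. But $M_2$ shares more edges with $M$ than $M^*$ does, a contradiction. $\square$

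A *dummy bid* has slope and intercept zero. In an auction with $n$ dummy bids, every matching extends to a full matching of the same weight, so every MWMCM is an MWM. By Lemma 1, we can therefore find an MWM of any auction by initializing with $n$ new dummy bids, inserting the given bids, performing a dump, and dropping the pairs that contain the added dummies.

## 4 A Basic Bid Insertion Algorithm

We represent $M$ by the sorted list of its bids. To insert $u$, we first add it to the list, obtaining $u_1<\dots<u_{n+1}$. Define the prefix sums $P_1,\dots,P_{n+1}$ by
$$P_1=0,\qquad P_{i+1}=P_i+w(u_i,v_i)-w(u_{i+1},v_i). \tag{1}$$

**Lemma 2.** The discarded bid is $u_i$, where $i$ is the last maximizer of $P_1,\dots,P_{n+1}$.

*Proof.* Let $W_i$ be the weight of the ordered matching that omits $u_i$. The matchings omitting $u_i$ and $u_{i+1}$ differ only at $v_i$, which the first matches to $u_{i+1}$ and the second to $u_i$. Hence $P_i=W_i-W_1$ for all $i$, and the claim follows from the definition of $\mathit{insert}$. $\square$

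Call the addition or removal of one bid an *edit* of the list. A bid insertion thus consists of an edit, a *search* for the last maximizer of $P$, and a second edit. With a single array, each of these takes $O(n)$ time.

## 5 A Block-Based Bid Insertion Algorithm

We cut the list into $O(\sqrt n)$ blocks of $O(\sqrt n)$ bids. Each block has a table that lets the search cross it in constant time. Since edits elsewhere move the block, its table covers a range of positions. Section 5.1 constructs the tables, Sect. 5.2 keeps each block within the range of its table, and Sect. 5.3 combines the two.

### 5.1 Block Tables

A *block* is a nonempty sequence of bids $x_1<\dots<x_k$. Let $a_i$ and $b_i$ be the intercept and slope of $x_i$. An integer $t$ is a *legal offset* for the block if $0\le t\le n+1-k$. For such $t$ and for $1\le i\le k$, define
$$F(t,i)=\sum_{j=1}^{i-1}\bigl(w(x_j,v_{t+j})-w(x_{j+1},v_{t+j})\bigr).$$
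If the block occupies positions $t+1,\dots,t+k$ of the list in Sect. 4, then (1) gives
$$P_{t+i}=P_{t+1}+F(t,i). \tag{2}$$
Let $c(t)$ be the last maximizer of $F(t,1),\dots,F(t,k)$. The *table* of the block over a nonempty interval $T$ of legal offsets stores $c(t)$, $F(t,c(t))$, and $F(t,k)$ for each $t\in T$.

**Theorem 1.** The table of a block of $k$ bids over $T$ can be computed in $O(N\log^2N)$ time, where $N=k+|T|$.

The proof rests on the following identity, valid for $i\le i'$:
$$F(t,i')-F(t,i)=a_i-a_{i'}-\sum_{j=i}^{i'-1}(b_{j+1}-b_j)\,q_{t+j}. \tag{3}$$

**Lemma 3.** If $t<t'$ are legal offsets, then $c(t')\le c(t)$.

*Proof.* The slopes and the qualities are sorted, so (3) is nonincreasing in $t$. Thus every $i>c(t)$ satisfies
$$F(t',i)-F(t',c(t))\le F(t,i)-F(t,c(t))<0,$$
and so cannot be $c(t')$. $\square$

---

**Algorithm 1** $\mathrm{Fill}(I,i,i')$

**Input:** An interval $I\subseteq T$ and indices $i\le i'$ such that $i\le c(t)\le i'$ and $f[t]=F(t,i)$ for all $t\in I$, where $f$ is a global array.

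**Output:** The values $c(t)$ and $F(t,c(t))$ are recorded for all $t\in I$.

1. If $I$ is empty, return. Otherwise let $s$ be a median of $I$, and let $I^-$ and $I^+$ be the parts of $I$ strictly below and above $s$.
2. Starting from $f[s]$, compute $F(s,i),\dots,F(s,i')$ by adding one term at a time. Record $c(s)$ and $F(s,c(s))$.
3. For all $t\in I^-$, add $F(t,c(s))-F(t,i)$ to $f[t]$. Obtain these differences from (3) by one convolution.
4. Call $\mathrm{Fill}(I^-,c(s),i')$ and $\mathrm{Fill}(I^+,i,c(s))$.

---

*Proof of Theorem 1.* Since $F(t,1)=0$, identity (3) and Fact 2 give all the values $F(t,k)$ in $O(N\log N)$ time. For the other entries, set $f$ to zero and call $\mathrm{Fill}(T,1,k)$, whose input condition clearly holds.

Step 2 finds $c(s)$ because $i\le c(s)\le i'$. By Lemma 3, we have $c(s)\le c(t)\le i'$ on $I^-$ and $i\le c(t)\le c(s)$ on $I^+$. After step 3, we have $f[t]=F(t,c(s))$ on $I^-$ and $f[t]=F(t,i)$ on $I^+$. A call changes $f$ only on its own interval, so both recursive calls meet the input condition. Correctness follows by induction on $|I|$.

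Define the size of a call as $|I|+i'-i$. By Fact 2, a call with $I\neq\emptyset$ takes time $O(\log N)$ times its size, apart from recursion. A call with $I=\emptyset$ takes constant time, which we charge to its parent. The sizes of the two recursive calls sum to less than the size of their parent, so each level of the recursion takes $O(N\log N)$ time. There are $O(\log N)$ levels, since $|I^-|,|I^+|\le|I|/2$. $\square$

### 5.2 Maintaining the Blocks

Let $\ell=\lceil\sqrt n\rceil$ and $h=\lfloor n/(2\ell)\rfloor$. For $n<20$, the algorithm of Sect. 4 takes constant time. We therefore assume $n\ge20$, which gives $2\le h\le\ell$.

We store the list as a sequence of $h$ blocks $B_0,\dots,B_{h-1}$, each in its own array. The *offset* $t_j$ of $B_j$ is the number of bids in earlier blocks, and the *home* of $B_j$ is $2\ell j$. Initially every offset equals its home.

With $B_j$ we store its table over the legal offsets $t$ that satisfy $|t-2\ell j|<\ell$. This table depends only on $j$ and the bids in $B_j$, so it remains correct until those bids change.

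An edit has three steps.

1. Add the bid to its block, or remove it. A new bid goes in sorted position into the first block whose last bid exceeds it, or into $B_{h-1}$ if there is no such block.
2. Take the next index $j$ in the cyclic order $1,2,\dots,h-1,1,2,\dots$, and *send $B_j$ home*: concatenate $B_{j-1}$ and $B_j$, and cut the result in two so that $t_j=2\ell j$.
3. Recompute the tables of the at most three blocks involved in steps 1 and 2.

**Lemma 4.** At all times, $|t_j-2\ell j|<\ell$ for $0\le j<h$. Moreover, step 2 is always possible, and every block has between $1$ and $5\ell$ bids.

*Proof.* Consider any moment up to which all steps have been possible. Step 1 changes each offset by at most one, and step 2 changes only the offset of the block sent home. We always have $t_0=0$, and every other block is sent home once in every $h-1$ edits. Hence $|t_j-2\ell j|\le h-1<\ell$.

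Let $t_h$ denote the length of the list. It is $n$ or $n+1$, so $2\ell h\le t_h\le 2\ell h+2\ell$. These bounds give $0<t_{j+1}-t_j<5\ell$ for $0\le j<h$, which is the claim on sizes. They also give $t_{j-1}<2\ell j<t_{j+1}$ for $1\le j<h$, so the cut required by step 2 exists. $\square$

### 5.3 The Search and Time Complexity

We can now prove the main theorem of [7].

**Theorem 2.** There is a deterministic ordered matching data structure with worst-case costs $O(n\log^2n)$ for initialization, $O(\sqrt n\log^2n)$ for bid insertion, and $O(n)$ for dump.

*Proof.* We use the blocks of Sect. 5.2. By Lemma 4 and Theorem 1, each table can be computed in $O(\ell\log^2\ell)$ time. Initialization sorts its input and computes $h\le\ell$ tables, which takes $O(n\log^2n)$ time. A dump reads the blocks in order and pairs the $j$th bid with $v_j$.

A bid insertion consists of two edits and one search, and is correct by Lemma 2. An edit spends $O(\ell)$ time on arrays and offsets and computes at most three tables, so it takes $O(\sqrt n\log^2n)$ time.

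The search visits the blocks from left to right. On reaching a block with offset $t$ and $k$ bids, it knows $P_{t+1}$; initially this is $P_1=0$. The offset is legal because $t+k\le n+1$, so by Lemma 4 it appears in the table. By (2), the last maximizer of $P$ within the block is $t+c(t)$, with value $P_{t+1}+F(t,c(t))$. Also, $P_{t+k}=P_{t+1}+F(t,k)$. If another block follows, one application of (1) gives $P_{t+k+1}$, and the search moves on. It returns the best of the $h$ candidates, preferring later blocks in case of a tie. This is the last maximizer of $P$, found in $O(h)$ time. $\square$

Combining Theorem 2 with the reduction at the end of Sect. 3 gives the following.

**Corollary 1.** An MWM of an auction with $n$ items and $m\ge n$ bids can be computed in $O(m\sqrt n\log^2n)$ time.

## 6 Computation of the VCG Prices

We now add prices, using the data structure of Theorem 2 without modification. Section 6.1 recalls the standard description of the VCG prices. Section 6.2 recovers them from the matching and a vector of lower bounds, and Sect. 6.3 maintains that vector.

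### 6.1 Preliminaries

As in [7], we assume that $n$ dummy bids have been added to the auction; this does not affect the VCG prices. Let $M=\{(u_j,v_j):1\le j\le n\}$ be an ordered MWMCM, and hence an MWM. A price vector $p\in\mathbb R^n$ is *stable* if the following hold for all $i$ and $j$.

- **(S1)** $p_j\ge0$, and $p_j\ge w(x,v_j)$ for every unmatched bid $x$.
- **(S2)** $w(u_j,v_j)-p_j\ge w(u_j,v_i)-p_i$.
- **(S3)** $p_j\le w(u_j,v_j)$.

Vectors are compared componentwise. We use the following results on general unit-demand auctions, which are also used in [7].

**Fact 3.** The set of stable vectors does not depend on the choice of MWM. It has a least element [15], which is the vector of VCG prices [12]. Adding a bid to the auction lowers no VCG price [14, Proposition 8.17].

An *outcome data structure* is initialized with an ordered MWMCM $M^0$ and the VCG prices $p^0$ of an auction containing $n$ dummy bids. For example, one may start with the dummy bids alone and $p^0=0$. Bid insertion adds a new bid $u$ to the auction and replaces $M$ by $\mathit{insert}(M,u)$, which is again an MWMCM by Lemma 1. Dump lists $M$ and the VCG prices of the current auction.

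### 6.2 Characterization of the Prices

The next proof uses the familiar observation that it suffices to check (S2) on adjacent items; see [16] and [7, Lemma 16].

**Lemma 5.** Given an ordered matching $M$ and $r\in\mathbb R^n$, there is a least vector $p\ge r$ satisfying (S2), and it can be computed in $O(n)$ time.

*Proof.* Let $b_j$ be the slope of $u_j$, and let $\delta_j=q_{j+1}-q_j\ge0$. For adjacent items, (S2) says that
$$b_j\delta_j\le p_{j+1}-p_j\le b_{j+1}\delta_j\qquad(1\le j<n). \tag{4}$$
Conversely, assume (4). Since the slopes are sorted, summing the left inequalities gives $p_i-p_j\ge b_j(q_i-q_j)$ for $i>j$, and summing the right ones gives $p_j-p_i\le b_j(q_j-q_i)$ for $i<j$. Thus (4) is equivalent to (S2).

Start with $p=r$ and perform two sweeps:
$$
\begin{aligned}
p_{j+1}&\leftarrow\max(p_{j+1},\,p_j+b_j\delta_j) &&\text{for } j=1,\dots,n-1;\\
p_j&\leftarrow\max(p_j,\,p_{j+1}-b_{j+1}\delta_j) &&\text{for } j=n-1,\dots,1.
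\end{aligned}
$$
If $z\ge r$ satisfies (4), then each assignment preserves $p\le z$. The first sweep establishes all the left inequalities of (4), and the second establishes all the right ones. The second sweep also preserves the left inequalities. Indeed, raising $p_j$ can only harm the left inequality with index $j$, and after such a raise we have $p_{j+1}-p_j=b_{j+1}\delta_j\ge b_j\delta_j$. $\square$

Let $D$ be the set of bids discarded since initialization. Taking an empty maximum to be $-\infty$, define
$$r_j=\max\Bigl(p^0_j,\ \max_{x\in D}w(x,v_j)\Bigr). \tag{5}$$

**Lemma 6.** For the current matching and the vector $r$ of (5), the least $p\ge r$ satisfying (S2) is the current vector $p^*$ of VCG prices.

*Proof.* Fact 3 gives $p^*\ge p^0$, and then (S1) gives $p^*\ge r$. Since $p^*$ satisfies (S2), we have $p\le p^*$, so $p$ inherits (S3) from $p^*$. Every unmatched bid either belongs to $D$ or was an unmatched bid of the initial auction, for which $p^0$ satisfies (S1). Hence $p\ge r$ implies (S1) for $p$. Thus $p$ is stable, and $p\ge p^*$ by Fact 3. $\square$

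### 6.3 Maintaining the Lower Bounds

**Theorem 3.** There is a deterministic outcome data structure with worst-case costs $O(n\log^2n)$ for initialization, $O(\sqrt n\log^2n)$ for bid insertion, and $O(n)$ for dump.

*Proof.* Maintain $M$ by Theorem 2. By Lemmas 5 and 6, it suffices to be able to list $r$ in $O(n)$ time.

Let $\ell=\lceil\sqrt n\rceil$, and divide the items into at most $\ell$ fixed groups of at most $\ell$ consecutive items. Keep an array $r'$, initially $p^0$, and a queue $Q$ of the $\ell$ most recently discarded bids (all of them, if there are fewer). Viewed as lines, the bids in $Q$ have an upper envelope that can be computed in $O(\ell\log\ell)$ time [4, Section 4.2]. By merging its breakpoints with the sorted qualities, we can then evaluate $\max_{x\in Q}w(x,v_j)$ on any $g$ consecutive items in $O(\ell+g)$ time.

After each insertion, update $Q$ and take the next group in cyclic order. For each item $v_j$ of that group, set
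$$r'_j\leftarrow\max\Bigl(r'_j,\ \max_{x\in Q}w(x,v_j)\Bigr). \tag{6}$$
This adds $O(\ell\log\ell)$ time to the insertion.

A bid remains in $Q$ for $\ell$ consecutive rounds of (6), so every group has taken it into account before it leaves. Hence the right-hand side of (6) equals $r_j$ for every $j$ after every insertion, as it does initially. A dump evaluates it for all $n$ items in $O(\ell\log\ell+n)=O(n)$ time. $\square$
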